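# Identifying Principal Stratum Causal Effects When a Counterfactual Response Model Is Imposed at Many Landmark Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In neoadjuvant trials, one estimand of interest is the survival effect among patients who would respond to the new regimen. Tan et al. (2022) identify it locally at a landmark time, without an exclusion restriction, through a logistic model for the counterfactual response. We ask what this model identifies when it is used at many landmarks to draw a survival curve. Given enough covariate levels, one landmark leaves at most two values of the effect, apart from exceptions that we list completely. A window of landmarks leaves one value, unless the response curve lies in an explicit four-parameter family. If the window reaches back to time zero, however, the response curve is forced into that family. Principal ignorability then fits the data exactly, and no departure from it can be identified. If in addition the covariate is unbounded or its coefficient is constant over time, each landmark must satisfy either principal ignorability or the exclusion restriction. An exact example has two roots that both pass the rank check, one giving no effect and the other a benefit of 8.9 percentage points.

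## 1. Introduction

A neoadjuvant breast cancer trial yields two kinds of evidence. Pathological complete response (pCR) is recorded at surgery, and survival is recorded over the following years. To connect them, one may study the survival effect among patients who would achieve pCR under the new regimen. Some of these patients are nonresponders under control, and the control arm does not reveal which ones.

Tan et al. (2022) address this with a logistic model for the chance that a control nonresponder would have responded to treatment. The predictors are a baseline covariate and survival status under control at a landmark time. Each covariate level supplies one equation, and a rank condition makes the solution locally unique. The approach is attractive because it assumes neither principal ignorability nor an exclusion restriction. It is applied at three years and offered for any landmark of interest.

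Survival effects are usually reported as curves. Since the predictor changes with the landmark, a curve requires a whole family of logistic models to hold under one joint distribution. We ask when this is possible and what it then identifies. The answer depends on the set of landmarks.

| Model imposed at | Covariate levels | Conclusion |
|---|---|---|
| One landmark (Theorem 2) | at least 12 | At most two values of the effect, with all exceptions listed |
| A window $[t_1,t_2)$, $t_1>0$ (Theorem 3) | at least 17 | One value, if the response curve is outside a four-parameter family |
| All of $(0,\tau)$ (Theorem 4) | at least 2 | The effect is not identified wherever principal ignorability fails |

Section 2 reviews earlier work, and Section 3 gives the setting. Section 4 states the results, Section 5 works out an example, and Section 6 discusses consequences and limitations. Longer proofs are in the appendices.

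## 2. Related Work

Principal strata are due to Frangakis and Rubin (2002). Gilbert et al. (2003) and Shepherd et al. (2006) model stratum membership given a potential outcome and vary the outcome coefficient in a sensitivity analysis. Shepherd et al. (2007) treat event times in the same spirit. Tan et al. (2022), the closest work to ours, observe that linearity in the covariate can locally identify this coefficient.

Two conditional independence assumptions are widely used for point identification. One is principal ignorability (Jo and Stuart, 2009; Ding and Lu, 2017). The other is an exclusion restriction, under which the covariate is unrelated to the outcome within strata (Ding et al., 2011). Jiang and Ding (2021) give a general theory of both and propose outcome models that need neither. For recent treatments of survival settings, see Zhou et al. (2026) and Barnatchez et al. (2026). To our knowledge, the compatibility of response models across landmarks has not been studied.

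Global identification is known for some other indirectly observed logistic regressions, including those with Berkson error (Shklyar, 2015) and misclassified outcomes (Duan et al., 2021). Those results do not cover our equations, which mix two logistic curves with weights that vary arbitrarily with the covariate.

Two ideas in Theorem 4 have precedents. Its limiting argument resembles identification at infinity (Chamberlain, 1986). The link between an unchanged logistic slope and conditional independence is familiar from collapsibility (Guo and Geng, 1995).

## 3. The Principal Stratification Framework

### 3.1 Setting for a Survival Outcome

Let $S(z)\in\{0,1\}$ and $T(z)>0$ be the potential response and event time under arm $z$. Let $X$ be a real baseline covariate with support $\Gamma$, where $|\Gamma|\ge2$. We assume SUTVA, randomization and monotonicity, $S(0)\le S(1)$. Until Section 4.5 there is no censoring, so the trial reveals the law of $\{X,S(z),T(z)\}$ for each $z$. The estimand is
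$$\theta(t)=\Pr\{T(1)>t\mid S(1)=1\}-\Pr\{T(0)>t\mid S(1)=1\},\qquad 0<t<\tau\le\infty .$$

Write $q_z(x)=\Pr\{S(z)=1\mid X=x\}$ and
$$\begin{aligned}
a(x)&=\Pr\{S(1)=1\mid S(0)=0,X=x\}=\frac{q_1(x)-q_0(x)}{1-q_0(x)},\\
b_t(x)&=\Pr\{T(0)>t\mid S(0)=0,X=x\},\\
m_j(t,x)&=\Pr\{T(0)>t\mid S(0)=0,S(1)=j,X=x\}.
\end{aligned}$$
The *response curve* $a$ and the mixture $b_t=(1-a)m_0+am_1$ are observable, but $m_0$ and $m_1$ are not. We assume $q_0<1$ and $a,m_0,m_1\in(0,1)$. Conditional probabilities are taken to be continuous in $x$ on $\Gamma$, so equalities between them hold at every point of $\Gamma$. We call $a$ *logistic* if $\operatorname{logit}a(x)=\alpha+\gamma x$ on $\Gamma$ for some $\alpha,\gamma$.

### 3.2 Modeling the Counterfactual Response at a Landmark

Let $Y_t=I\{T(0)>t\}$. The model at landmark $t$ is
$$\Pr\{S(1)=1\mid S(0)=0,Y_t=y,X=x\}=p_y(x):=\operatorname{logit}^{-1}(\beta_0+\beta_1y+\beta_2x),\tag{1}$$
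where $\boldsymbol\beta=\boldsymbol\beta(t)$ may depend on $t$ in any way. It implies the equations of Tan et al. (2022),
$$a(x)=\{1-b_t(x)\}p_0(x)+b_t(x)p_1(x),\qquad x\in\Gamma.\tag{2}$$
A *root* is any $\boldsymbol\beta\in\mathbb R^3$ that solves (2).

## 4. The Main Results

### 4.1 Key Identification Assumptions

We compare model (1) with two standard assumptions about control nonresponders.

- *Principal ignorability* (PI) holds at $t$ if $m_0(t,\cdot)=m_1(t,\cdot)$. Under (1), this means $\beta_1(t)=0$.
- The *exclusion restriction* (ER) holds at $t$ if neither $m_0(t,x)$ nor $m_1(t,x)$ depends on $x$.

The identified set for $\theta(t)$ consists of its values over all joint laws that reproduce the observed law and satisfy (1) at the specified landmarks.

**Lemma 1.**

(a) *Distinct roots have distinct $\beta_1$. The root with the larger $\beta_1$ has larger $p_1$ and smaller $p_0$ throughout $\Gamma$, and gives a smaller $\theta(t)$.*

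(b) *Any law of $\{S(1),T(0)\}$ given $\{S(0)=0,X\}$ with the observed margins extends to a joint law that reproduces the observed law.*

**Proof.** For each $x$, equation (2) places $(p_0,p_1)$ on a line of negative slope. Along this line $\beta_1=\operatorname{logit}p_1-\operatorname{logit}p_0$ increases strictly with $p_1$. Since $|\Gamma|\ge2$, the values of $p_0,p_1$ on $\Gamma$ determine $\boldsymbol\beta$. Also,
$$\Pr\{T(0)>t,S(1)=1\}=\Pr\{T(0)>t,S(0)=1\}+\mathbb E\{(1-q_0)\,b_t\,p_1\},\tag{3}$$
where the expectation is over $X$. The other ingredients of $\theta(t)$ are observable, so (a) follows.

For (b), draw $\{X,S(0),T(0)\}$ from the control law. Set $S(1)=1$ if $S(0)=1$, and otherwise draw $S(1)$ from the given law conditional on $\{T(0),X\}$. Then $\{X,S(1)\}$ has the correct law. Finally, draw $T(1)$ from the treatment law given $\{X,S(1)\}$. ∎

### 4.2 Identification at One Landmark

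By Lemma 1, when (1) is imposed at one landmark, the roots correspond one-to-one to the points of the identified set. If $a$ and $b_t$ are both constant, there is a root for every $\beta_1$. Otherwise there are very few.

**Theorem 2.** *Suppose $a$ and $b_t$ are not both constant. Suppose also that $|\Gamma|\ge12$, or that $a$ is logistic and $|\Gamma|\ge6$. Then (2) has at most two roots, except in the following cases, where it has exactly three.*

(i) *$a\equiv1/2$ and there is a root $\boldsymbol\beta\ne0$. The roots are $-\boldsymbol\beta$, $0$ and $\boldsymbol\beta$.*

(ii) *$\operatorname{logit}a=\alpha+\gamma x$ with $\gamma\ne0$, and $2b_t-1=(2a-1)\coth h$ for some $h\ne0$. The roots are*
$$(\alpha,0,\gamma),\qquad(\alpha/2-h,\,2h,\,\gamma/2),\qquad(-2h,\,4h,\,0).$$

*For logistic $a$, six levels cannot be replaced by five.*

No rank condition or model for $b_t$ is needed. The proof is in Appendix A.

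### 4.3 Identification over a Window of Landmarks

Let $\mathcal E$ be the family of response curves that can be written on $\Gamma$ as
$$\frac{a(x)}{1-a(x)}=\frac{P_0+P_1e^{\gamma x}}{Q_0+Q_1e^{-\gamma x}}$$
with real constants. This family has four free parameters and contains every logistic curve.

**Theorem 3.** *Let $|\Gamma|\ge17$ and $W=[t_1,t_2)$ with $0<t_1<t_2<\tau$. Suppose that the functions $b_t$, $t\in W$, are pairwise distinct and that $a\notin\mathcal E$. Then (2) has at most one root for all but countably many $t\in W$. If (1) is imposed throughout $W$, then $\boldsymbol\beta(t)$ and $\theta(t)$ are globally identified at every $t\in W$.*

The proof is in Appendix B. Distinctness holds whenever $b_t(x)$ is strictly decreasing on $W$ for some $x$. The condition $a\notin\mathcal E$ involves only the pCR rates.

Imposing the model on a window does not itself restrict the shape of $a$. To see this, note that by Bayes' rule the response probabilities given $Y_t$ satisfy
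$$\operatorname{logit}p_1=\operatorname{logit}a+\log\frac{m_1}{m_0},\qquad
\operatorname{logit}p_0=\operatorname{logit}a+\log\frac{1-m_1}{1-m_0}.\tag{4}$$
Write $a/(1-a)=e^{\gamma x}r(x)$, and suppose $\log r$ is bounded, as it always is for finite $\Gamma$. Choose continuous, strictly increasing functions on $[t_1,t_2]$ with $0<U_0(t)<r(x)<U_1(t)$, and put
$$m_0=\frac{r-U_0}{U_1-U_0},\qquad m_1=\frac{U_1m_0}{r}.\tag{5}$$
Both lie in $(0,1)$ and decrease strictly in $t$. Extend them linearly to the value $1$ at $t=0$, and as $m_j(t_2,x)e^{t_2-t}$ after $t_2$. Since $1-m_1=U_0(1-m_0)/r$ on $W$, equation (4) shows that $p_y$ has odds $U_y(t)e^{\gamma x}$. Thus (1) holds throughout $W$.

### 4.4 Identification over the Entire Follow-up

This freedom in $a$ disappears when the window reaches zero. Define the *PI law* by applying Lemma 1(b) with $S(1)$ independent of $T(0)$ given $\{S(0)=0,X\}$. Let $\theta^{\rm PI}(t)$ be its effect.

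**Theorem 4.**

(a) *If (1) holds on $(0,\tau)$, then $a$ is logistic. The PI law reproduces the observed law and also satisfies (1) on $(0,\tau)$. Moreover,*
$$\theta^{\rm PI}(t)-\theta(t)=\frac{\mathbb E\{(1-q_0)\,a(1-a)(m_1-m_0)\}}{\mathbb E\,q_1},\tag{6}$$
*which has the sign of $\beta_1(t)$. Hence $\theta(t)$ is not identified at any $t$ with $\beta_1(t)\ne0$.*

(b) *A joint law satisfies (1) on $(0,\tau)$ if and only if $a$ is logistic and, at each $t$, either PI holds or*
$$m_0=\frac{e^{\beta_1G_t(x)}-1}{e^{\beta_1}-1},\qquad m_1=\frac{1-e^{-\beta_1G_t(x)}}{1-e^{-\beta_1}}\tag{7}$$
*for some $\beta_1=\beta_1(t)\neq0$ and some affine function $G_t:\Gamma\to(0,1)$.*

(c) *Suppose (1) holds on $(0,\tau)$, and either $\Gamma$ is unbounded or $\beta_2(t)$ is constant. Then PI or ER holds at each $t$. Conversely, if $a$ is logistic and PI or ER holds at each $t$, then (1) holds on $(0,\tau)$ with constant $\beta_2$.*

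**Proof.** (a) By (2),
$$|a-p_1|=(1-b_t)|p_1-p_0|\le1-b_t.\tag{8}$$
The right side tends to zero as $t\downarrow0$, because $T(0)>0$. So $\operatorname{logit}a$ is a pointwise limit of affine functions. It therefore equals some $\alpha+\gamma x$, and $\beta_2(t)\to\gamma$.

Under the PI law, $p_0=p_1=a$, so (1) holds at every landmark with parameter $(\alpha,0,\gamma)$. In (3), the product $b_tp_1$ equals $am_1$ under the true law and $ab_t$ under the PI law. Since $m_1-b_t=(1-a)(m_1-m_0)$, we obtain (6). By (4), $\beta_1=\operatorname{logit}m_1-\operatorname{logit}m_0$, which gives the sign.

(b) Let $a$ be logistic. By (4), model (1) holds at $t$ exactly when the two logarithms in (4) are affine in $x$ and differ by a constant $\beta_1$. The case $\beta_1=0$ is PI. Otherwise write them as $\beta_1(1-G_t)$ and $-\beta_1G_t$, with $G_t$ affine. Solving for $m_0,m_1$ gives (7). These lie in $(0,1)$ exactly when $G_t$ does.

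(c) At a landmark where (7) holds, $\beta_2(t)=\gamma-\beta_1(t)G_t'$, where $G_t'$ is the slope of $G_t$. If $\Gamma$ is unbounded, then $G_t'=0$ because $G_t$ is bounded on $\Gamma$. If $\beta_2$ is constant, it equals its limit $\gamma$, and again $G_t'=0$. In both cases (7) gives ER. Conversely, under PI or ER the logarithms in (4) do not depend on $x$. ∎

The extra hypothesis in (c) is needed. For $\Gamma\subset[0,1]$, a constant $\beta_1\ne0$ and $G_t(x)=(1-x)e^{-t}+xe^{-2t}$ give survival functions in (7) that satisfy neither PI nor ER. Part (a) still applies to them.

Part (a) also has an approximate form. Suppose (1) holds at just one early landmark $s$, where $1-b_s\le\varepsilon$ on $\Gamma$. By (8), the parameter $(\beta_0(s)+\beta_1(s),0,\beta_2(s))$ solves (2) to within $\varepsilon$ at every landmark.

We can now give the identified set exactly.

**Corollary 5.** *Let (1) be imposed on $(0,\tau)$, and let $\beta_1(t)\ne0$. Assume one of the following.*

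(a) *$|\Gamma|\ge6$, the functions $a,b_t$ are not both constant, and neither exception of Theorem 2 occurs.*

(b) *$|\Gamma|\ge4$, $a$ is not constant, and the true law satisfies ER at $t$.*

*Then the identified set for $\theta(t)$ consists of the two points $\theta(t)$ and $\theta^{\rm PI}(t)$. Adding the assumption $\beta_1(t)\ne0$ to the model restores point identification.*

The proof is in Appendix C.

### 4.5 Extension to Censored Data

Suppose censoring is independent of the event time given arm, covariate and response. Suppose also that follow-up beyond each $t<\tau$ has positive conditional probability. Then all observable quantities in (2), (3) and $\theta(t)$ remain identified, so the positive results are unchanged. The negative results also persist, because our competing laws already agree before censoring.

## 5. A Numerical Example

Let $X$ be uniform on $\{0,1,2,3\}$, the four-level coding used by Tan et al. (2022). Take
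$$q_0=\tfrac14,\qquad a(x)=\frac1{1+2^x},\qquad m_0=0.6^{t/3},\qquad m_1=0.9^{t/3}.$$
Give control responders the survival function $m_1$, and set $T(1)=T(0)$. Treatment then affects nobody's survival. By Theorem 4(c), model (1) holds at every landmark.

At three years, Appendix C shows that there are exactly two roots,
$$\boldsymbol\beta=(-\log4,\ \log6,\ -\log2),\qquad \boldsymbol\beta^{\rm PI}=(0,\ 0,\ -\log2).$$
Table 1 verifies the first. The second has $p_0=p_1=a$.

**Table 1.** Exact probabilities at three years under the true law.

| $x$ | $a$ | $b_3$ | $p_0$ | $p_1$ |
|---|---|---|---|---|
| 0 | 1/2 | 3/4 | 1/5 | 3/5 |
| 1 | 1/3 | 7/10 | 1/9 | 3/7 |
| 2 | 1/5 | 33/50 | 1/17 | 3/11 |
| 3 | 1/9 | 19/30 | 1/33 | 3/19 |

The true effect is zero. By (6), the PI law has effect $\theta^{\rm PI}(t)\approx0.295\,(0.9^{t/3}-0.6^{t/3})$. This is $0.036$, $0.089$ and $0.122$ at one, three and five years.

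Both roots pass the rank check in Lemma 1 of Tan et al. (2022). The rows of the Jacobian of (2) are nonzero multiples of $(1,w(x),x)$, where
$$w=\frac{b_3p_1(1-p_1)}{b_3p_1(1-p_1)+(1-b_3)p_0(1-p_0)}.$$
At $x=0,1,2$, the first root gives $w=9/11,\ 81/95,\ 153/175$, and the second gives $w=3/4,\ 7/10,\ 33/50$. Neither sequence is affine, so both Jacobians have rank three.

No estimator is consistent under both laws. A rank condition therefore cannot supply the global uniqueness used in their consistency argument.

## 6. Discussion and Future Work

The set of landmarks is part of the identifying assumption. On a window away from zero, model (1) identifies the effect globally for all response curves outside $\mathcal E$, given enough covariate levels. Over the entire follow-up, it can never rule out principal ignorability.

In practice, we suggest plotting the logit of the estimated response curve before solving (2). If the plot is close to linear, the PI solution nearly fits at every landmark and should be reported alongside any other root. Our results do not show that the three-year estimates of Tan et al. (2022) are wrong, since their analysis imposes the model at that landmark only.

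Some questions remain open. We do not claim that 12 and 17 levels are the smallest possible. We show that identification over a window can fail within $\mathcal E$, but we have not determined exactly which members permit failure. Confidence sets that account for two separated roots also deserve study.

## Appendix A. Proof of Theorem 2

We use one classical fact (Pólya and Szegő, 1976, Part V). A real sum $\sum_{i=1}^nc_ie^{g_ix}$ with distinct real exponents and at least $n$ distinct real zeros has all $c_i=0$. We call this the *zero bound*.

Put $A=2a-1$ and $B=2b_t-1$. Describe a parameter by the number $h=\beta_1/2$ and the affine function $\xi(x)=\beta_0+h+\beta_2x$. Then $\operatorname{logit}p_0=\xi-h$ and $\operatorname{logit}p_1=\xi+h$. Since
$$\tanh\frac{\xi\pm h}2=\frac{\sinh\xi\pm\sinh h}{\cosh\xi+\cosh h},$$
equation (2) becomes
$$\sinh\xi+B\sinh h=A(\cosh\xi+\cosh h)\quad\text{on }\Gamma.\tag{9}$$
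By Lemma 1(a), distinct roots satisfy
$$|\xi-\xi'|<|h-h'|\quad\text{on }\Gamma.\tag{10}$$
We also use the identity
$$\sinh^2(u-v)=\sinh^2u+\sinh^2v-2\sinh u\sinh v\cosh(u-v).\tag{11}$$

### A.1 Logistic response curves

Let $\ell=\frac12\operatorname{logit}a$ and $v=\xi-\ell$, both affine. Since $A=\tanh\ell$, multiplying (9) by $\cosh\ell$ gives
$$\sinh v=\sinh\ell\cosh h-B\cosh\ell\sinh h.\tag{12}$$
One root is $(h,v)=(0,\ell)$.

Take any three roots, with $h_1<h_2<h_3$. The right side of (12) is a linear combination of $\cosh h$ and $\sinh h$, so on $\Gamma$
$$\sinh v_2=\lambda_1\sinh v_1+\lambda_3\sinh v_3,\qquad
\lambda_1=\frac{\sinh(h_3-h_2)}{\sinh(h_3-h_1)},\quad
\lambda_3=\frac{\sinh(h_2-h_1)}{\sinh(h_3-h_1)}.\tag{13}$$
Here $0<\lambda_1,\lambda_3<1$, and (11) gives
$$1=\lambda_1^2+\lambda_3^2+2\lambda_1\lambda_3\cosh(h_3-h_1).\tag{14}$$

Relation (13) has at most six exponential terms, so by the zero bound it holds on $\mathbb R$. Each nonzero absolute slope among $v_1,v_2,v_3$ must therefore occur at least twice. This leaves three cases.

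*All slopes are zero.* Two instances of (12) determine $\sinh\ell$ and $B\cosh\ell$, and show that they are constant. Then $a$ and $b_t$ are constant, contrary to hypothesis.

*All absolute slopes equal $\kappa>0$.* Write $v_i=\epsilon_i(\kappa x+c_i)$ with $\epsilon_i=\pm1$. Equate the coefficients of $e^{\kappa x}$ in (13), do the same for $e^{-\kappa x}$, and multiply the two equations. This gives
$$1=\lambda_1^2+\lambda_3^2+2\epsilon_1\epsilon_3\lambda_1\lambda_3\cosh(c_3-c_1).$$
By (14), $\epsilon_1=\epsilon_3$ and $|c_3-c_1|=h_3-h_1$. This contradicts (10).

*One slope is zero and the other two have the same nonzero absolute value.* The constant $v_i$ must vanish. The other two hyperbolic sines are then proportional and have the same zero, so their arguments agree up to sign. Their coefficients in (13) must have equal absolute value. As $\lambda_1,\lambda_3<1$, this forces
$$v_2=0,\qquad v_3=-v_1,\qquad h_2=(h_1+h_3)/2.$$

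Thus the $h$-values of any three roots form an arithmetic progression, which rules out four roots. If there are three, one of them is $(0,\ell)$.

- If it is the middle root, then $\ell=0$, and we have case (i).
- Otherwise $\ell$ is nonconstant, and the roots are $(h,v)=(0,\ell),(h_2,0),(2h_2,-\ell)$. Equation (12) for the middle root gives $B=A\coth h_2$, which is case (ii).

Substitution in (9) confirms the three listed roots in each case.

### A.2 Other response curves

Suppose $a$ is not logistic and there are three roots $(h_i,\xi_i)$, $i=1,2,3$. Then every $h_i\ne0$. Let $g_i$ be the slope of $\xi_i$, and put $z_i=e^{\xi_i}=\omega_ie^{g_ix}$ and $k_i=e^{h_i}$. Add a fourth index with
$$z_0=\omega_0=-1,\qquad k_0=1,\qquad h_0=g_0=0.$$

At each $x\in\Gamma$, the nonzero vector $(1-A,\,-1-A,\,B-A,\,-B-A)$ is orthogonal to all four rows $(z_i,z_i^{-1},k_i,k_i^{-1})$. This is (9) for $i\geq1$ and a direct check for $i=0$. Hence the determinant $\Delta(x)$ of these rows vanishes on $\Gamma$. Laplace expansion gives
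$$\Delta=\sum_{i\ne j}c_{ij}\frac{z_i}{z_j},\qquad c_{ij}=-c_{ji}=\pm2\sinh(h_l-h_m)\ne0,$$
where $\{l,m\}$ is the complement of $\{i,j\}$. There are twelve terms, so $\Delta\equiv0$ by the zero bound.

If all $g_i=0$, then (2) for two roots makes $b_t$ and $a$ constant, and so $a$ is logistic. Otherwise the largest exponent, $\max g_i-\min g_i$, must occur in at least two terms. Replacing $x$ by $-x$ if necessary, we may assume that the largest $g_i$ is tied. Three patterns remain.

*Three slopes are equal.* The coefficients of the two nonzero exponents in $\Delta$ must vanish. Over the three tied indices this gives
$$\det(\omega_i,k_i,k_i^{-1})=\det(\omega_i^{-1},k_i,k_i^{-1})=0.$$
So $\omega_i=Pk_i+Q/k_i$ and $\omega_i^{-1}=P'k_i+Q'/k_i$ for some constants. Multiplying,
$$PP'k_i^4+(PQ'+QP'-1)k_i^2+QQ'=0$$
at three distinct values of $k_i^2$. All three coefficients therefore vanish, which forces $P=0$ or $Q=0$. Then $z_ik_i$ or $z_i/k_i$ is the same for the three indices. At least two of them are roots, contradicting (10).

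*The slopes form two tied pairs.* Label the roots so that $g_1=g_2=g\ne0$ and $g_3=0$. By (2),
$$\frac{p_1^{(i)}-p_1^{(3)}}{p_0^{(i)}-p_0^{(3)}}=-\frac{1-b_t}{b_t}\quad\text{on }\Gamma,\qquad i=1,2.$$
The two left sides are rational functions of $u=e^{gx}$ of degree at most two. They agree at more than four points, so they are identical.

Each denominator vanishes only at a positive $u$. It is finite at the pole of $p_1^{(i)}$, because $h_i\ne0$. So that pole is the only negative pole of the ratio. Hence $p_1^{(1)}$ and $p_1^{(2)}$ have the same pole and are equal, contradicting Lemma 1(a).

*The slopes satisfy $g_i=g_j>g_l>g_m$.* The constant term of $\Delta$ gives $z_i=\pm z_j$. The term with the largest exponent gives
$$z_i\sinh(h_j-h_l)=z_j\sinh(h_i-h_l).$$
Since $h_i\ne h_j$, we must have $z_i=-z_j$ and $h_i+h_j=2h_l$. Only $z_0$ is negative, so we may take $i=0$. Then $\xi_j=0$ and $h_j=2h_l$.

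Equation (9) for root $j$ now gives $B\sinh h_l=A\cosh h_l$. Equation (9) for root $l$ then gives $A=\tanh\xi_l$. So $a$ is logistic, a contradiction.

### A.3 Five levels do not suffice

Take $\Gamma=\{-2,-1,0,1,2\}$ and $v_1=-2x$, $v_2=\ell=\varepsilon x$, $v_3=x$, with $\varepsilon>0$ small. Set
$$\lambda_1=\frac{\sinh\varepsilon\,(\cosh1-\cosh\varepsilon)}{\sinh2\,(\cosh2-\cosh1)},\qquad
\lambda_3=\frac{\sinh\varepsilon\,(\cosh2-\cosh\varepsilon)}{\sinh1\,(\cosh2-\cosh1)}.$$
The first equation in (13) holds at $x=1,2$ by substitution, and hence on $\Gamma$ by oddness. Both weights are positive and tend to zero with $\varepsilon$.

Define $H>0$ by $\cosh H=(1-\lambda_1^2-\lambda_3^2)/(2\lambda_1\lambda_3)$. Let $h_2=0$, $\sinh h_3=\lambda_1\sinh H$ and $h_1=h_3-H$. These values produce the prescribed weights in (13), because (14) has only one positive solution for $\lambda_3$.

Define $B$ by (12) for $(h_3,v_3)$. As $\varepsilon\to0$, we have $\sinh h_3\sim1/(2\lambda_3)\to\infty$, so $B\to0$. Thus $b_t\in(0,1)$ for small $\varepsilon$. Equation (12) holds for $(h_2,v_2)$, and therefore for $(h_1,v_1)$ by (13). So there are three roots.

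Case (i) fails because $a$ is not constant. Case (ii) fails because it would make $\sinh x/\sinh(\varepsilon x)$ equal at $x=1$ and $x=2$. ∎

## Appendix B. Proof of Theorem 3

For a tuple $(h_1,\xi_1,h_2,\xi_2)$, write $e^{\xi_i}=\omega_ie^{g_ix}$ and $s_i=\sinh h_i$ for $i=1,2$. Put $s_0=\sinh(h_2-h_1)$, and define
$$N=s_0+s_2e^{\xi_1}-s_1e^{\xi_2},\qquad D=s_0+s_2e^{-\xi_1}-s_1e^{-\xi_2}.$$

Suppose the tuple consists of two distinct roots at some landmark. Eliminating $B$ from (9) gives $N-D=A(N+D)$ on $\Gamma$. Since $p_1-p_0=\sinh h/(\cosh\xi+\cosh h)$, the sum $N+D$ vanishes only where the two roots have the same $p_1-p_0$. Lemma 1(a) excludes this on $\Gamma$. Therefore
$$\frac a{1-a}=\frac ND\quad\text{on }\Gamma.\tag{15}$$

The left side of (15) does not involve the landmark. We will show that it has only countably many such representations.

Call a tuple *regular* if $0,h_1,h_2$ are distinct and $0,g_1,g_2$ are distinct. If $a\notin\mathcal E$, then (15) shows that every pair of distinct roots is regular.

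**Lemma 6.** *Fix $g_1,g_2$ and a meromorphic function $f$ that is not of the form $Ce^{gx}$. Only finitely many regular tuples with these slopes satisfy $N/D\equiv f$.*

**Proof.** *Step 1: proportional pairs.* At most two tuples give the same $(N,D)$ up to a common constant factor. Indeed, ratios of coefficients determine $\omega_1^2$ and $\omega_2^2$, and then $s_0:s_1:s_2$. By (11),
$$s_0^2=s_1^2+s_2^2-2s_1s_2\cosh(h_2-h_1).$$
This determines $h_2-h_1$ up to sign. Each sign determines $s_0$, and hence $s_1$ and $s_2$.

*Step 2: the numbers $g_0=0,g_1,g_2$ are not in arithmetic progression in any order.* Write $N=\sum n_ie^{g_ix}$ and $D=\sum d_ie^{-g_ix}$, with all coefficients nonzero. The six differences $g_i-g_j$, $i\ne j$, are distinct and nonzero. So for a second tuple, $ND'\equiv N'D$ implies $n_i'/n_i=d_j'/d_j$ whenever $i\ne j$. All six ratios are then equal, and Step 1 applies.

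*Step 3: arithmetic progressions.* After relabeling, $(g_1,g_2)$ is $(g,2g)$ or $(g,-g)$. In the variable $u=e^{gx}$, each of $N,D$ is a fixed power of $u$ times a real quadratic with nonzero coefficients. If the two quadratics are coprime for some tuple, then all tuples have proportional $(N,D)$, and Step 1 applies.

Otherwise the quadratics of every tuple have a common zero $u_0\ne0$. This zero is real, since a common quadratic factor would make $f$ a monomial in $u$. Put $z_i=\omega_iu_0^{g_i/g}$. Then
$$s_1z_2=s_0+s_2z_1,\qquad s_1/z_2=s_0+s_2/z_1.$$
Multiplying these and using (11) gives $z_1+1/z_1=-2\cosh h_1$. Hence $z_1=-e^{\pm h_1}$, and then $z_2=-e^{\pm h_2}$ with the same sign. This is impossible for slopes $(g,2g)$, where $z_2=\omega_2u_0^2>0$.

For slopes $(g,-g)$, it gives $\omega_1\omega_2=e^{\pm(h_1+h_2)}$. The limits of $f$ as $u\to\infty$ and $u\to0$ are
$$-\omega_1\omega_2\,s_2/s_1\qquad\text{and}\qquad-\omega_1\omega_2\,s_1/s_2.$$
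So $f$ determines $\omega_1\omega_2$ and $s_2/s_1$, and it determines $H=h_1+h_2$ up to sign. We have $H\ne0$, since otherwise $\xi_2=-\xi_1$ and $N\equiv D$. For each sign of $H$, the relation $s_2/s_1=\sinh H\coth h_1-\cosh H$ determines $h_1$ and $h_2$.

The only remaining freedom is $(\omega_1,\omega_2)\mapsto(c\omega_1,\omega_2/c)$ with $c>0$, which replaces $u$ by $cu$. A nonconstant rational function is invariant under this map only if $c=1$. ∎

**Proof of Theorem 3.** If no landmark has two roots, there is nothing to prove. Otherwise fix one pair of distinct roots, with associated sums $N^*,D^*$, and put $f=N^*/D^*$. Since $a$ is not logistic, $f$ is not of the form $Ce^{gx}$. Let $V$ be the rational span of the two slopes of this pair.

Take any other pair of distinct roots, at any landmark. By (15), $ND^*-N^*D$ vanishes on $\Gamma$. It has at most 17 distinct exponents, because each product has nine terms and both include the exponent zero. The zero bound gives
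$$ND^*\equiv N^*D.\tag{16}$$

We claim that $g_1,g_2\in V$. If not, choose a $\mathbb Q$-linear map $\chi:V+\mathbb Qg_1+\mathbb Qg_2\to\mathbb Q$ that vanishes on $V$ but not on both $g_1$ and $g_2$. For each real $c$, the substitution
$$e^{gx}\mapsto e^{c\chi(g)}e^{gx}$$
defines an automorphism of the real algebra of exponential sums with exponents in this space. It fixes $N^*$ and $D^*$. Applying it to (16) shows that every tuple
$$\bigl(h_1,\ \xi_1+c\chi(g_1),\ h_2,\ \xi_2+c\chi(g_2)\bigr)$$
also represents $f$. These are infinitely many regular tuples with the same slopes, contradicting Lemma 6.

Since $V$ is countable, Lemma 6 leaves only countably many pairs of distinct roots over all landmarks. Each pair determines $b_t$ through (9), because $h_1\ne0$. The functions $b_t$ are distinct on $W$, so only countably many $t\in W$ have more than one root.

Finally, take two joint laws that satisfy (1) on $W$ and have the same observed law. Their parameters agree outside this countable set. Under each law, $m_j(t,x)$ is right-continuous in $t$, and so is $\boldsymbol\beta(t)$ by (4). Hence the parameters agree throughout $W$. By (3), so do the effects. ∎

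**Failure for non-logistic members of $\mathcal E$.** In construction (5), let $u=e^{\gamma x}$ with $\gamma\ne0$, and take $r=(1+Pu)/(u+Q)$ with $P,Q>0$ and $PQ>1$. Choose increasing paths with $0<U_0<1/Q$ and $U_1>P$. On $[t_1,t_2]$,
$$b_t=\frac{1-QU_0}{U_1-U_0}\cdot\frac{(1+U_1u)\{1+J(U_0)u\}}{Pu^2+2u+Q},\qquad J(U)=\frac{P-U}{1-QU}.$$
The map $J$ is an involution that exchanges $(0,1/Q)$ and $(P,\infty)$, and it increases on each interval.

Replace $(U_0,U_1)$ by $(J(U_1),J(U_0))$. This swaps the two factors in the numerator and leaves the first fraction unchanged. The new paths are again increasing, so (5) and its extension give a second law satisfying (1) on $W$, with the same $b_t$ at every time. By Lemma 1, the two laws can be completed to have the same observed law, and their effects differ wherever $U_1\ne J(U_0)$. Both have $\beta_1>0$, so knowing the sign of $\beta_1$ does not remove this ambiguity.

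## Appendix C. Proof of Corollary 5

By Theorem 4(a), both stated values belong to the identified set, and they are distinct. It remains to exclude a third root. Under condition (a), Theorem 2 does this.

Under condition (b), let $\mu_j=2m_j-1\in(-1,1)$, which is constant in $x$. Then $2B\cosh\ell=\mu_1e^\ell+\mu_0e^{-\ell}$. For any root, (12) becomes
$$e^v-e^{-v}=(\cosh h-\mu_1\sinh h)\,e^{\ell}-(\cosh h+\mu_0\sinh h)\,e^{-\ell}.$$
There are at most four exponential terms, so the zero bound makes this an identity on $\mathbb R$. Both brackets are positive and $\ell$ is not constant. Hence the positive terms on the two sides match, and so do the negative terms. The product of the brackets is therefore one, which says
$$\sinh h\,\{(1-\mu_0\mu_1)\sinh h-(\mu_1-\mu_0)\cosh h\}=0.$$
This equation has at most two solutions $h$, so there are at most two roots by Lemma 1(a).

In both cases the second root has $\beta_1=0$. Excluding that value leaves only the true root. ∎
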